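\documentclass[11pt]{article}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}

\title{The Price of Model Selection in Well-Conditioned\\ Linear Contextual Bandits with Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee et al.\ used fast estimation of optimal policy values to choose between nested linear contextual bandit models with regret $\tO(d_*^{1/4}T^{2/3}+\sqrt{Kd_*T})$, where $d_*$ is the dimension of the smallest correct model and $K$ is the number of actions. We determine how far this can be improved when $K$ may enter only through logarithms. Like them, we assume sub-Gaussian features whose action-averaged covariance is well conditioned. We first prove that, once $K\ge T^{1/3}$, regret $R\geq\sqrt T$ in dimension one forces regret
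\[
\widetilde\Omega\Big(\sqrt{sT}+\min\big\{sT/R,\ s^{1/3}T/R^{2/3}\big\}\Big)
\]
in dimension $s\le T$. We then give an algorithm that meets this bound in all dimensions at once, without knowing the context distribution. In particular, regret $\tO(T^{2/3}+\sqrt{d_*T})$ is attainable, and its exponent $2/3$ cannot be lowered. The best guarantee of the form $\tO(d_*^{1-\alpha}T^{\alpha})$ has $\alpha=2-\sqrt2$.
\end{abstract}

\section{Introduction}

A linear contextual bandit with $K$ actions and $d$ features can be learned with regret $\tO(\sqrt{dT})$, in which $K$ appears only inside logarithms \cite{Aue02,CLRS11}. One rarely knows beforehand how many features are needed. A designer may list them from the essential to the speculative, and hope for regret that scales with the length $d_*$ of the shortest prefix that explains the rewards. This is the model selection problem. It is hard because checking a small model takes exploration, which is wasted if the small model is right.

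Foster, Krishnamurthy and Luo \cite{FKL19} observed that about $\sqrt d$ rewards suffice for such a check, provided that the features are sub-Gaussian and the covariance of a uniformly random action is well conditioned. They obtained regret $\tO((Kd_*)^{1/3}T^{2/3})$ or $\tO(K^{1/4}T^{3/4}+\sqrt{Kd_*T})$, depending on the tuning. Lee, Kong, Pacchiano, Muthukumar and Brunskill \cite{LKP23} recast the check as the estimation of an upper bound on an optimal policy value $V^*$. They were aiming at problems with many actions. For two nested classes, their Theorem~3 gives
\begin{equation}\label{eq:lee}
\Reg_T=\tO\big(d_*^{1/4}T^{2/3}+\sqrt{Kd_*T}\big),
\end{equation}
whose first term is only polylogarithmic in $K$.

We know of no lower bound under these assumptions that accounts for that first term. This leads to our question: \emph{what does model selection cost when the features are well conditioned but the actions are many?} We answer it up to logarithmic factors. The answer reflects a competition between two ways of checking a model. One can play random actions, which are informative but costly, or nearly optimal actions, which are cheap but may each reveal little.

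\subsection{Contributions}

Our first contribution is a lower bound (Theorem~\ref{thm:lower}). It trades the regret $R$ in the smallest model against the regret $R'$ in dimension $s$. For $\sqrt R\le s\le T$ it reads $R^2(R')^3=\widetilde\Omega(sT^3)$. It holds even if the learner knows the context distribution.

Our second contribution is a matching algorithm (Theorem~\ref{thm:upper}). It handles any number of nested classes and needs no prior knowledge of covariances or other moments. Its main tool is a moment test of logarithmic degree that combines the two kinds of exploration. The result is information-theoretic, since one step is not known to run in polynomial time.

Together, the theorems fix the optimal exponents in the guarantees studied before (Corollary~\ref{cor:exp}). The earlier bounds in the table also carry polynomial factors in $K$. The last column is optimal among bounds polylogarithmic in $K$.
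\begin{center}
\begin{tabular}{lll}
\hline
Form of guarantee & Earlier $\alpha$ & Optimal $\alpha$\\ \hline
$T^{\alpha}+\sqrt{d_*T}$ & $3/4$ \cite{FKL19} & $2/3$\\
$d_*^{1/4}T^{\alpha}+\sqrt{d_*T}$ & $2/3$ \cite{LKP23} & $5/8$\\
$d_*^{1-\alpha}T^{\alpha}$ & $2/3$ \cite{FKL19} & $2-\sqrt2\approx0.586$\\ \hline
\end{tabular}
\end{center}

\subsection{Related Work}

The closest lower bound is due to Zhu and Nowak \cite{ZN22}. For a fixed action set and no eigenvalue condition, they show that the optimal trade-off is $R+d_*T/R$, which the corralling method of \cite{PPA20} also attains. In their setting no bound $\tO(d_*^{1-\alpha}T^\alpha)$ with $\alpha<1$ is possible. Their features lie in the unit ball, so the smallest eigenvalue is at most $1/d$, and their bound does not cover our setting. Our results show that good conditioning leaves their trade-off unchanged for $d_*\le\sqrt R$ and improves it beyond that point. Marinov and Zimmert \cite{MZ21} find the trade-off for general policy classes. Better rates are known when every single action has a well-conditioned covariance \cite{CMB20}, and \cite{MK22} removes the eigenvalue condition when the small model is a multi-armed bandit.

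Several of our ingredients have precedents. Informative but costly actions drive the lower bound of \cite{HLW20} for sparse linear bandits. The difficulty of detecting a dense regression signal is studied in \cite{ITV10}, and for adaptive $V^*$ estimation in \cite{KVB20}. Our algorithm uses elimination by levels \cite{Aue02}, the greedy exploration design of \cite{ZDLB21}, and the idea of revisiting coarser exploration levels to detect errors \cite{CLLW19}. Its test statistic is a decoupled version of the moment estimator of \cite{LKP23}, which that paper uses for $V^*$ estimation but not for model selection.

\section{Preliminaries}

\paragraph{Notation}
We write $\|v\|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $\|v\|_M^2=v^\top Mv$. For a random variable, $\|Z\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}(\E|Z|^p)^{1/p}$. Vectors are padded with zeros when dimensions differ. The symbols $\lesssim$, $c$ and $C$ involve positive constants that depend only on $\tau,\sigma,\rho$ below. A tilde, as in $\tO$, also hides powers of $\log(KT)$.

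\paragraph{Setting}
In each of $T$ rounds the learner sees a fresh i.i.d.\ context $X$, chooses $a\in[K]$, and receives $r^*(X,a)+\eta(a)$. Here $r^*(x,a)=\ip{\phi(x,a)}{\theta}$ for a known map $\phi$ into $\R^d$ and an unknown $\theta$ with $\|\theta\|\le1$. Given $X$, the noise $\eta(a)$ is centered with $\psi_2$-norm at most $\sigma$. Let $V^\pi$ be the mean reward of a policy $\pi$, and let $V^*=\E\max_ar^*(X,a)$. The regret is $\Reg_T=\sum_t(V^*-V^{\pi_t})$, where $\pi_t$ is the policy used in round $t$.

Let $\phi_s$ denote the first $s$ coordinates of $\phi$. Let $d_*\geq1$ be the smallest $s$ such that $\theta$ vanishes beyond coordinate $s$. A guarantee in terms of $d_*$ applies to every hierarchy of nested classes formed from prefixes of $\phi$.

\begin{assumption}\label{asmp}
For all $a\in[K]$ and $v\in\R^d$, $\|\ip{\phi(X,a)}{v}\|_{\psi_2}\le\tau\|v\|$. Moreover,
\[
\Sigma:=\frac1K\sum_{a\in[K]}\E\,\phi(X,a)\phi(X,a)^\top\succeq\rho I .
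\]
\end{assumption}

All instances in this paper satisfy Assumption~\ref{asmp}, as in \cite{FKL19,LKP23}. We treat $\tau\ge2$, $\sigma\ge1$ and $0<\rho\le1/8$ as known constants, and we assume $T\ge2000$.

\section{Information-Theoretic Results}

\subsection{Hardness Results}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $K\ge8$, $2\le s\le d$ and $R>0$. Suppose that an algorithm, which may be told the context distribution, has $\E\Reg_T\le R$ on every instance with $d_*=1$. Then on some instance with $d_*\le s$,
\[
\E\Reg_T\gtrsim\min\{T,\sqrt{sT}\}+\frac{T}{\log T}\,
\min\Big\{1,\ \frac sR,\ \Big(\frac{s}{R^2}\Big)^{1/3},\ \frac{\sqrt{Ks}}{R}\Big\}.
\]
If $K\ge T^{1/3}$, the entry $\sqrt{Ks}/R$ can be dropped.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The idea is to split the extra coordinates into $J$ blocks and hide a signal of norm about $\nu$ in one of them. Detecting the signal takes about $\sqrt{s/J}/\nu^2$ observations of that block, and missing it costs $\nu T$. A \emph{probe} action observes one block and costs about $\nu$ under the small model. A \emph{sweep} action observes every block and costs a constant. The sweeps make the instance well conditioned. Searching by probes costs $\sqrt{Js}/\nu$ in total, and searching by sweeps costs $\sqrt{s/J}/\nu^2$. At $J=1/\nu$ both costs equal $\sqrt s\,\nu^{-3/2}$. Setting this equal to $R$ gives $\nu=(s/R^2)^{1/3}$. The constraints $J\le s$ and $J\lesssim K$ give the other two entries involving $R$.

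The hard instances also meet the further conditions in Sections~2 and~4 of \cite{LKP23}. The features are centered and the noise is independent of the context. The features are linear in a vector of independent signs and Gaussians, so the increment condition (their Assumption~4) holds too.

\subsection{A Moment-Based Algorithm}\label{sec:upper}

For a budget $R\in[\sqrt T,T]$, define
\begin{equation}\label{eq:Delta}
\Delta(s)=\frac RT+\sqrt{\frac sT}+\min\Big\{\frac sR,\ \Big(\frac s{R^2}\Big)^{1/3}\Big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
For every $R\in[\sqrt T,T]$, $\delta\in(0,1)$ and every instance, with probability at least $1-\delta$ Algorithm~\ref{alg:main} has
\[
\Reg_T\lesssim T\Delta(d_*)\,\log^{11}(KT/\delta).
\]
With $\delta=1/T$, it has $\E\Reg_T=\tO(T\Delta(d_*))$.
\end{theorem}

The bound is trivial if $d_*>T$, so we discard the coordinates beyond $T$ and assume $d\le T$. Let $\iota$ be the smallest even integer above $C_0\log(KT/\delta)$, where $C_0=C_0(\tau,\sigma,\rho)$ is large. Let $\mathcal S=\{\min(2^k,d):k\ge0\}$ be the candidate dimensions, and let $\gamma_\ell=2^{-\ell}$ for \emph{levels} $\ell\ge0$.

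The algorithm trusts a working dimension $s_0$ and builds shrinking sets $\A_0(x)\supseteq\A_1(x)\supseteq\cdots$ of active actions. Each larger dimension later audits each level at its own pace. If an audit rejects, $s_0$ increases. Most rounds of an audit can be \emph{idle}: the algorithm plays the first action of the most recently built active set and keeps only the context.

\begin{algorithm}[ht]
\caption{Audited Elimination}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $s_0=1$. Throughout, halt after round $T$.
\STATE Begin an \emph{epoch} with $\A_0(x)=[K]$. Its \emph{jobs} are the pairs $(s,\ell)$ with $s\in\mathcal S$, $s\ge s_0$ and $\gamma_\ell\ge\Delta(s)$. Job $(s,\ell)$ has \emph{size} $S=T\Delta(s)/\gamma_\ell$ and uses $n=\lceil\iota^4S\rceil$.
\STATE Run the jobs in order of increasing size: \textsc{Learn}$(\ell)$ if $s=s_0$, and \textsc{Audit}$(s,\ell)$ otherwise.
\STATE As soon as an audit rejects, move $s_0$ to the next element of $\mathcal S$ and begin a new epoch. If no jobs remain, idle.
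\medskip
\STATE \textsc{Design}$(s,\ell)$: Set $V_0=n\gamma_\ell I_s$. In idle rounds $t=1,\dots,n$, set
\[
\bar\pi_t(x)=\arg\max_{a\in\A_\ell(x)}\|\phi_s(x,a)\|_{V_{t-1}^{-1}},\quad z_t=\phi_s(x_t,\bar\pi_t(x_t)),\quad V_t=V_{t-1}+z_tz_t^\top.
\]
Return the policy that plays uniformly on $[K]$ with probability $\gamma_\ell/2$, and otherwise follows $\bar\pi_t$ for a fresh uniform $t\in[n]$.
\medskip
\STATE \textsc{Learn}$(\ell)$: Play the policy \textsc{Design}$(s_0,\ell)$ for $n$ rounds. Let $W_\ell$ be the average of $\phi_{s_0}\phi_{s_0}^\top$ over them. Let $\hat\theta_\ell\in\R^{s_0}$ be the least squares estimate, replaced by $0$ if its norm exceeds $2$. Set
\[
\A_{\ell+1}(x)=\Big\{a\in\A_\ell(x):\ip{\phi(x,a)}{\hat\theta_\ell}\ge\max_{a'\in\A_\ell(x)}\ip{\phi(x,a')}{\hat\theta_\ell}-2\gamma_\ell\Big\}.
\]
\end{algorithmic}
\end{algorithm}

Elimination at level $\ell$ tolerates prediction errors up to $\gamma_\ell$. The value that it can lose is controlled by the excess
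\[
H_\ell=\E_X\Big(\max_{a\in\A_\ell(X)}|\ip{\phi(X,a)}{\theta-\hat\theta_\ell}|-\gamma_\ell\Big)_+ .
\]
This is a quantity of the same kind as $V^*$. An audit must check that $H_\ell=\tO(\Delta(s))$ using only $\tO(R/\gamma_\ell)$ rewards. It does so by estimating a moment of degree $\iota$ of the prediction error, since at this degree a maximum over $K$ actions is comparable to an average.

The feature moments of degree $\iota$ are unknown, and there are too few contexts to estimate them. We replace the feature law by any law that has the three properties we need. Fix a job $(s,\ell)$, and write $\gamma=\gamma_\ell$ and $\Delta=\Delta(s)$. Given the matrix $W$ from Algorithm~\ref{alg:audit}, define a leverage score and a shrunken feature by
\[
u(z)=\frac{\|z\|^2_{W^{-1}}}{s}+\frac{\|z_{1:s_0}\|^2_{W_\ell^{-1}}}{s_0},\qquad
\psi(x,a)=\frac{\mathbf 1\{a\in\A_\ell(x)\}\,\phi_s(x,a)}{\sqrt{1+(\Delta/\gamma)\,u(\phi_s(x,a))}}.
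\]
For $v\in\R^s$, let $E_v=\{x:\max_a|\ip{\psi(x,a)}{v}|>\gamma\}$. For a law $Q$ on $\R^s$, define the seminorm $|v|_{Q,p}=(\E_{z\sim Q}|\ip zv|^p)^{1/p}$, and put $|v|_Q=|v|_{Q,\iota}$.

\begin{definition}\label{def:sur}
A law $Q$ on $\R^s$ is a \emph{surrogate} for an empirical context distribution $\hat P$ if
\begin{enumerate}
\item[(i)] $u(z)\le\gamma/\Delta$ on the support of $Q$;
\item[(ii)] $|v|_Q\le2\tau\sqrt\iota\,\|v\|$ for every $v$;
\item[(iii)] $|v|_Q\ge\gamma/2$ for every $v$ with $\hat P(E_v)\ge\Delta$.
\end{enumerate}
\end{definition}

These conditions involve only observed quantities. By Carath\'eodory's theorem it suffices to search over laws with at most $s^\iota+1$ atoms. The search is then a semialgebraic problem, so a solution can be chosen measurably. If no surrogate exists we take the point mass at zero, and we replace a singular $W$ or $W_\ell$ by the identity. We will see that these cases are improbable.

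\begin{algorithm}[ht]
\caption{\textsc{Audit}$(s,\ell)$}\label{alg:audit}
\begin{algorithmic}[1]
\STATE Let $\pi=\textsc{Design}(s,\ell)$.
\STATE In $n$ idle rounds, draw $a_t\sim\pi(x_t)$ without playing it. Let $W$ be the average of $\phi_s(x_t,a_t)\phi_s(x_t,a_t)^\top$.
\STATE Let $\hat P$ be the empirical distribution of the contexts in $n$ more idle rounds. Choose a surrogate $Q$.
\STATE Accept if \textsc{Test}$(\NN(0,W),2,\gamma)$ and \textsc{Test}$(Q,\iota,\gamma/8)$ both pass. Otherwise reject.
\medskip
\STATE \textsc{Test}$(Q',p,\lambda)$: Form $Z_1,\dots,Z_p$, each from $m=\lceil\iota^3R/\gamma\rceil$ fresh plays of $\pi$, by
\[
Z=\frac1m\sum_{t=1}^mW^{-1}\phi_s(x_t,a_t)\big(y_t-\ip{\phi(x_t,a_t)}{\hat\theta_\ell}\big).
\]
Compute $\Psi=\E_{z\sim Q'}\prod_{k=1}^p\ip z{Z_k}$. Do this $2\iota+1$ times, and pass if $\Psi<2\lambda^p$ in a majority of them.
\end{algorithmic}
\end{algorithm}

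\begin{proposition}\label{prop:audit}
Suppose $d_*\le s$. Except with probability $\mathcal O(Te^{-\iota})$, the following hold.
(1) If $d_*\le s_0$, then \textsc{Audit}$(s,\ell)$ accepts.
(2) If it accepts, then $H_\ell\le\iota^2\Delta(s)$.
\end{proposition}

Here is why so few rewards suffice, ignoring logarithms. Let $\Gamma$ be the covariance of $Z$. A single prediction has variance $z^\top\Gamma z$, which is too large. The variance of $\Psi$, however, depends on $z^\top\Gamma z'$ for two \emph{independent} features. Since $z'$ is sub-Gaussian, this is of order $\|\Gamma z\|\le\|\Gamma\|^{1/2}\|z\|_\Gamma$. The $R$ uniform plays give $\|\Gamma\|\lesssim1/R$, and the $R/\gamma$ cheap plays give $\|z\|_\Gamma^2\lesssim s\gamma^2/(R\Delta)$. The resulting bound is below $\gamma^2$ at every level $\gamma\ge\Delta$ once $\Delta^3\ge s/R^2$, which is the threshold in Theorem~\ref{thm:lower}. The proofs are in Appendix~\ref{app:upper}.

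\section{Applications: Optimal Rates for Model Selection}\label{sec:rates}

We first return to the two-class problem of \cite{LKP23}.

\begin{corollary}\label{cor:two}
Let $d_1<d_2\le T$, $K\ge T^{1/3}$ and $\sqrt{d_1T}\le R\le\sqrt{d_2T}$. Among algorithms with expected regret $\tO(R)$ whenever $d_*\le d_1$, the best worst-case expected regret for $d_*\le d_2$ is
\[
\widetilde\Theta\Big(\sqrt{d_2T}+\min\big\{d_2T/R,\ d_2^{1/3}T/R^{2/3}\big\}\Big).
\]
\end{corollary}

For example, take $R=\sqrt{d_1T}$. If $d_1\ge T^{1/3}$, both classes get the rate $\tO(\sqrt{d_*T})$, so model selection is free. If $d_1=1$ and $d_2=T^{1/4}$, the larger class must pay $T^{3/4}$ in place of $T^{5/8}$.

\begin{corollary}\label{cor:exp}
Fix $\beta\in[0,1)$. Expected regret $\tO(d_*^\beta T^\alpha+\sqrt{d_*T})$ is attainable for all $d$, $K$ and $T$ if and only if
\[
\alpha\ge\alpha(\beta):=
\begin{cases}
(2-3\beta)/(3-4\beta), & \beta\le1/3,\\
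2/(3+\beta), & \beta\ge1/3.
\end{cases}
\]
For $\alpha\in[1/2,1]$, expected regret $\tO(d_*^{1-\alpha}T^\alpha)$ is attainable if and only if $\alpha\ge2-\sqrt2$.
\end{corollary}

So the factor $\sqrt K$ can be removed from \eqref{eq:lee}. In addition, one can either remove $d_*^{1/4}$, or keep it and lower $2/3$ to $5/8$. In neither case can the exponent of $T$ be lowered further.

\section{Discussion}

We have found the optimal regret trade-off for well-conditioned linear contextual bandits with many actions, up to logarithmic factors that we did not optimize. Three limitations remain. First, the bounds are shown to match for $K\ge T^{1/3}$. We do not determine the trade-off for every smaller $K$, and our optimality claims do not concern guarantees with polynomial factors in $K$. Second, we do not know how to find a surrogate efficiently. Third, the lower bound lets the noise variance differ slightly between actions and instances, as the model permits. Exactly known noise could help when the dimension is very large.

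\appendix

\section{Proofs of Results in Section~\ref{sec:lower}}\label{app:lower}

We use Gaussian conjugacy twice. Let $\xi\sim\NN(0,v^2I)$. Suppose we observe $\ip{z_i}{\xi}+\NN(0,\sigma_0^2)$ for a bounded number of vectors $z_i$, selected using past observations and randomness independent of $\xi$. The posterior is Gaussian with covariance $(v^{-2}I+\sigma_0^{-2}\sum_iz_iz_i^\top)^{-1}$. Write it as $\NN(\mu,v^2I-D)$. Then
\begin{equation}\label{eq:post}
0\preceq D\preceq\frac{v^4}{\sigma_0^2}\sum_iz_iz_i^\top,\qquad \E\|\mu\|^2=\E\tr D,
\end{equation}
where the identity is the law of total variance.

\subsection{The First Term of Theorem~\ref{thm:lower}}\label{app:first}

This part is a standard Bayesian argument. Let $X=g\sim\NN(0,I_d)$ and $\phi(X,a)=(-1)^ag$, with noise $\NN(0,1)$. Put $s'=\min\{s,T\}$ and $v^2=1/(100T)$, and draw $\theta\sim\NN(0,v^2I_{s'})$. Write $w=v\sqrt{s'}\le1/10$.

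By \eqref{eq:post}, the posterior mean before any round satisfies $\E\|\mu\|\le v^2\sqrt{s'T}=w/10$. The learner's expected reward in that round is at most $\E|\ip g\mu|=\sqrt{2/\pi}\,\E\|\mu\|$. The optimal expected reward is $\sqrt{2/\pi}\,\E\|\theta\|$, and $\E\|\theta\|\ge\E\|\theta\|_1/\sqrt{s'}\ge0.79w$. Parameters with $\|\theta\|>1$ contribute at most $2\sqrt{2/\pi}\,\E\|\theta\|^2\le\sqrt{2/\pi}\,w/5$ to the Bayes regret per round. Hence some $\theta$ with $\|\theta\|\le1$ has expected regret at least $0.49\sqrt{2/\pi}\,wT\gtrsim\sqrt{s'T}$.

\subsection{The Second Term of Theorem~\ref{thm:lower}}

Let $L=C\log T\ge5$ for a large absolute constant $C$. For a small absolute constant $c\le1/20$, put
\[
\nu=\frac cL\min\Big\{1,\frac sR,\Big(\frac s{R^2}\Big)^{1/3},\frac{\sqrt{Ks}}R\Big\}.
\]
We prove a lower bound of order $\nu T$. By Appendix~\ref{app:first} we may assume $\nu\ge\sqrt{s/T}$. Set
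\[
J=\min\{s-1,\lfloor1/\nu\rfloor,\lfloor K/8\rfloor\},\qquad b=\Big\lfloor\frac{s-1}J\Big\rfloor,\qquad n=\Big\lfloor\frac{\sqrt b}{40L\nu^2}\Big\rfloor .
\]
Then $n\le T/200$. Also $b\geq s/(4J)$, so the definition of $\nu$ gives
\begin{equation}\label{eq:nu}
J\sqrt b\gtrsim\min\{s,\sqrt{s/\nu},\sqrt{Ks}\}\ge LR\nu/c .
\end{equation}

\paragraph{The instances}
Choose $J$ disjoint blocks of $b$ coordinates in $\{2,\dots,s\}$. The context consists of a uniform sign $\omega$ and an independent standard Gaussian vector $g$ on the coordinates $2,\dots,d$. Let $g^{(j)}$ be the restriction of $g$ to block $j$, and let $e_1$ be the first basis vector. The actions have the following features:
\begin{itemize}
\item two safe actions, $\pm\omega e_1$;
\item two probes for each block $j$, $\pm(1-\nu/5)\omega e_1+g^{(j)}$;
\item $K-2J-2\ge K/2$ sweeps, each $\frac12\omega e_1+g$.
\end{itemize}
Assumption~\ref{asmp} holds with $\tau=2$, and the sweeps give $\Sigma\succeq I/8$.

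The null instance has $\theta=e_1/2$ and noise $\NN(0,1)$. Let $P_0$ be the law of the interaction under it. The best mean reward is $1/2$, every probe has gap at least $\nu/10$, and every sweep has gap at least $1/4$. Say that the sweeps and the probes of block $j$ \emph{touch} $j$, and let $N_j$ count the rounds in which such an action is played. Since the regret is at most $R$ and $J\nu\le1$, some block $j$ has
\[
\E_0N_j\le\frac{10R}{J\nu}+4R\le\frac{14R}{J\nu}.
\]
Fix this $j$. For $c$ small enough, Markov's inequality and \eqref{eq:nu} give
\begin{equation}\label{eq:markov}
P_0(N_j\ge n+1)\le\frac{560LR\nu}{J\sqrt b}\le\frac15 .
\end{equation}

The alternative has $\theta=e_1/2+\xi$, where $\xi\sim\NN(0,(\nu^2/b)I_b)$ is supported on block $j$. The noise is $\NN(0,1-\nu^2)$ for actions touching $j$ and $\NN(0,1)$ for the others. Let $P_1$ be the joint law of $\xi$ and the interaction.

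\paragraph{Few touches reveal little}
Put $z_t=g_t^{(j)}\in\R^b$, and subtract from each reward its mean under the null. Under $P_1$, a touch then shows $\ip{z_t}\xi+\NN(0,1-\nu^2)$. Other rounds have the same conditional law under $P_0$ and $P_1$. Let $\mu_t,D_t$ be the posterior parameters before round $t$, regarded as functions of the history.

The learner sees $z_t$ before deciding whether to touch $j$. To limit what this can gain, call round $t$ \emph{typical} if
\[
\big|\|z_t\|^2/b-1\big|\le L/\sqrt b,\qquad\ip{z_t}{\mu_t}^2\le L\|\mu_t\|^2,\qquad z_t^\top D_tz_t\le L\tr D_t .
\]
The vector $z_t$ is standard Gaussian and independent of the history. So each condition fails with probability at most $2e^{-c'L}$, for an absolute $c'>0$. For $C$ large, all rounds are typical with $P_0$-probability at least $0.99$.

Stop the interaction, before the reward is shown, at the first round that is atypical or is touch number $n+1$. Freeze $\mu_t$ and $D_t$ at that point. Typical rounds have $\|z_t\|^2\le2Lb$, so \eqref{eq:post} gives $\tr D_t\le\kappa:=3nL\nu^4/b$ for all $t$. Under $P_1$, the process $\mu_t$ is a martingale. Doob's inequality and \eqref{eq:post} give $\E_1\max_t\|\mu_t\|^2\le4\kappa$.

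Given the past and the current context, an observed touch has law $\NN(0,1)$ under $P_0$. Under $P_1$ it has law $\NN(\ip{z_t}{\mu_t},1+\varepsilon_t)$, where
\[
\varepsilon_t=\nu^2(\|z_t\|^2/b-1)-z_t^\top D_tz_t\ge-\nu^2 .
\]
The KL divergence of the second law from the first is at most $\ip{z_t}{\mu_t}^2+\varepsilon_t^2$. There are at most $n$ observed touches. With $q=nL\nu^2/\sqrt b\le1/40$, the chain rule bounds the divergence between the stopped transcripts by
\[
n\big(4L\kappa+2L^2\nu^4/b+2L^2\kappa^2\big)\le12q^2+2q^2+18q^4\le1/50 .
\]
By Pinsker's inequality their total variation distance is at most $1/10$. By \eqref{eq:markov}, the interaction is never stopped with $P_0$-probability at least $0.79$. Therefore $P_1(N_j\le n)\ge0.69$.

\paragraph{Few touches cause regret}
We have $P_1(\|\xi\|>1/2)\le4\nu^2\le0.01$. The chi-square Chernoff bound gives $P_1(\|\xi\|<\nu/10)\le(e/100)^{b/2}\le0.17$. Call a round \emph{favorable} if $\ip{z_t}\xi\ge\nu/5$. Given $\xi$ with $\|\xi\|\ge\nu/10$, rounds are favorable independently, with probability at least $1/50$ each. So at least $T/100$ are favorable, except with probability $e^{-T/400}\le0.01$.

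In a favorable round, some probe of $j$ has mean at least $1/2+\nu/10$, whereas actions not touching $j$ have mean at most $1/2$. Thus, with $P_1$-probability at least $1/2$, we have $\|\xi\|\le1/2$ and the gaps of the played actions sum to at least $(T/100-n)\nu/10\ge\nu T/2000$. Gaps are nonnegative, and their expected sum is $\E\Reg_T$. Hence some fixed $\xi$ with $\|\xi\|\le1/2$ gives $\E\Reg_T\ge\nu T/4000$. This instance has $\|\theta\|\le1$ and $d_*\le s$.

\paragraph{Removing $K$}
Let $K\ge T^{1/3}$ and $\Delta'=\min\{s/R,(s/R^2)^{1/3}\}$. If $K\ge s$ or $K\ge1/\Delta'$, then $\sqrt{Ks}/R\ge\Delta'$. Otherwise $\Delta'<T^{-1/3}<\min\{1,\sqrt{s/T}\}$, and the first term of the theorem dominates $T\Delta'$. \qed

\section{Proofs of Results in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Conventions}

Hidden constants do not depend on $C_0$, so any positive power of $\iota$ dominates them when $C_0$ is large. Call an event \emph{likely} if it fails with probability $\mathcal O(Te^{-\iota})$.

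For $\|v\|\le3$, let $Y_v=\max_a|\ip{\phi(X,a)}v|$. Sub-Gaussian tails and a union bound over actions give
\begin{equation}\label{eq:tail}
\E\big[Y_v^2\,\mathbf 1\{Y_v^2>\iota\}\big]\le\frac1{\iota T^2}.
\end{equation}
In particular, every policy has regret $\lesssim\sqrt\iota$ per round. So the bound in expectation follows from the bound in probability.

In the same way, the event $\max_a\|\phi(X,a)\|_\infty^2\le\iota$ fails with probability at most $KTe^{-c\iota}$. It therefore holds in all $T$ rounds with probability at least $1-\delta/2$. We condition the context law on this event. Assumption~\ref{asmp} remains true with $2\tau$ and $\rho/2$, the latter by Cauchy--Schwarz, and \eqref{eq:tail} remains true for $C_0$ large. The regret of a policy under the original law exceeds its regret under the new law by at most $1/T$. From now on we may thus assume $\|\phi_s(x,a)\|^2\le s\iota$.

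We give each epoch its own infinite i.i.d.\ sequence of rounds, and imagine that it runs all its jobs regardless of rejections or the horizon. The algorithm executes a prefix of each such run, and this does not change its law. In this way we never condition on a job being reached.

Since $T\Delta(s)^2\ge s$, the parameters of every job satisfy
\begin{equation}\label{eq:n}
T^{-1/2}\le\Delta\le\gamma\le1,\qquad n\gamma\ge\iota^4s/\Delta .
\end{equation}

\subsection{Design and Learning}

\begin{lemma}\label{lem:design}
Let $\pi=\textsc{Design}(s,\ell)$, and let $M=\E\,\phi_s\phi_s^\top$ under $\pi$. Let $W$ be the average of $n$ fresh copies of $\phi_s\phi_s^\top$. Then $M\succeq c\gamma I$, and it is likely that
\[
\epsilon:=\|M^{-1/2}WM^{-1/2}-I\|\lesssim\frac{\sqrt\Delta}\iota,\qquad
\E_X\max_{a\in\A_\ell(X)}\|\phi_s(X,a)\|^2_{W^{-1}}\lesssim s\iota .
\]
\end{lemma}

\begin{proof}
Let $\bar\Sigma=\frac1n\sum_t\E_{t-1}z_tz_t^\top$, where $\E_{t-1}$ conditions on the past. Then
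\[
M=(1-\gamma/2)\bar\Sigma+(\gamma/2)\Sigma_{1:s,1:s}\succeq c(\bar\Sigma+\gamma I).
\]
Hence $\|\phi_s\|^2_{M^{-1}}\lesssim s\iota/\gamma$. By Lemma~\ref{lem:chernoff} and \eqref{eq:n}, it is likely that $\epsilon^2\lesssim s\iota^2/(n\gamma)\le\Delta/\iota^2$. In particular $M/2\preceq W\preceq2M$.

Next, let $q_t=\|z_t\|^2_{V_{t-1}^{-1}}\le s\iota/(n\gamma)\le1$. Since $\det V_t=(1+q_t)\det V_{t-1}$ and $\tr V_n\le sn(\gamma+\iota)$,
\[
\sum_tq_t\le2\log\frac{\det V_n}{\det V_0}\le2s\log(1+\iota/\gamma)\lesssim s\iota .
\]
By $V_n\succeq V_{t-1}$, the greedy choice of $\bar\pi_t$, and Lemma~\ref{lem:mart}, it is likely that
\[
n\,\E_X\max_{a\in\A_\ell(X)}\|\phi_s(X,a)\|^2_{V_n^{-1}}\le\sum_t\E_{t-1}q_t\lesssim s\iota .
\]
Apply Lemma~\ref{lem:mart} also to $z_tz_t^\top/(s\iota)$. It is likely that $V_n\preceq2n\bar\Sigma+(n\gamma+s\iota^2)I\preceq CnM\preceq2CnW$. Then $W^{-1}\preceq2CnV_n^{-1}$, which finishes the proof.
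\end{proof}

The lemma does not involve rewards. It therefore applies to $W_\ell$ whether or not the working dimension is correct. Write $\Delta_0=\Delta(s_0)$, let $n_0$ be the value of $n$ in \textsc{Learn}$(\ell)$, and put $\xi=\theta-\hat\theta_\ell$. We always have $\|\xi\|\le3$.

\begin{lemma}\label{lem:learn}
If $d_*\le s_0$, it is likely that
\[
\|\xi\|^2\lesssim\iota^{-3}\Delta_0,\qquad
\E_X\max_{a\in\A_\ell(X)}\ip{\phi(X,a)}\xi^2\lesssim\iota^{-2}\gamma\Delta_0,\qquad H_\ell\le\Delta_0 .
\]
For the law $Q$ chosen in any given audit of level $\ell$, it is also likely that $|\xi|_Q\le\gamma/16$.
\end{lemma}

\begin{proof}
Condition on $\A_\ell$, and on the contexts and internal randomness of \textsc{Learn}$(\ell)$ and of Lines 1--3 of the audit. This fixes the regression design, $W_\ell$ and $Q$, none of which uses the rewards of \textsc{Learn}$(\ell)$. The noise in those rewards remains independent, centered and sub-Gaussian. Assume that Lemma~\ref{lem:design} holds for $W_\ell$, and for now let $\hat\theta_\ell$ be the unmodified least squares estimate. For every fixed $z$,
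\begin{equation}\label{eq:ols}
\big(\E|\ip z\xi|^{2\iota}\big)^{1/\iota}\lesssim\frac\iota{n_0}\|z_{1:s_0}\|^2_{W_\ell^{-1}}\le\iota^{-3}\gamma\Delta_0\,\frac{\|z_{1:s_0}\|^2_{W_\ell^{-1}}}{s_0},
\end{equation}
by \eqref{eq:n}. A random variable exceeds $e$ times its $L^\iota$-norm with probability at most $e^{-\iota}$. So it suffices to bound $L^\iota$-norms over the noise.

Summing \eqref{eq:ols} over the first $s_0$ basis vectors, with $W_\ell\succeq c\gamma I$, gives the bound on $\|\xi\|^2$. On that event the estimate has norm at most $2$ and is not modified. For the second bound, Minkowski's inequality moves the $L^\iota$-norm inside $\E_X$. The maximum over actions costs a factor $K^{1/\iota}\le2$, and \eqref{eq:ols} and Lemma~\ref{lem:design} apply. The bound on $H_\ell$ follows from $(y-\gamma)_+\le y^2/\gamma$.

Finally, $\|z_{1:s_0}\|^2_{W_\ell^{-1}}/s_0\le\gamma/\Delta\le\gamma/\Delta_0$ on the support of $Q$. By Fubini's theorem and \eqref{eq:ols}, the $L^\iota$-norm of $|\xi|_Q$ is $\lesssim\iota^{-3/2}\gamma$.
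\end{proof}

\subsection{The Moment Test}

\begin{lemma}\label{lem:test}
Let the $Z_k$ be i.i.d.\ with mean $\zeta$ and covariance $\Gamma$, and let $p\geq 2$ be even. Suppose that independent $z,z'\sim Q'$ satisfy
\[
\chi:=\big(\E|z^\top\Gamma z'|^p\big)^{1/p}\le\frac{\lambda^2}{100p}.
\]
Then, with probability at least $1-e^{-\iota}$, \textsc{Test}$(Q',p,\lambda)$ passes if $|\zeta|_{Q',p}\le\lambda$ and fails if $|\zeta|_{Q',p}\ge2\lambda$.
\end{lemma}

\begin{proof}
Put $w=|\zeta|_{Q',p}$ and $\bar w=\max\{w,\lambda\}$. By independence, $\E\Psi=w^p$. By independence and Minkowski's inequality,
\[
\E\Psi^2=\E_{z,z'}\big(\ip z\zeta\ip{z'}\zeta+z^\top\Gamma z'\big)^p\le(w^2+\chi)^p .
\]
The function $y\mapsto(y+\chi)^p-y^p$ is nondecreasing for $y\ge0$. Hence the variance of $\Psi$ is at most $\bar w^{2p}(e^{1/100}-1)\le\bar w^{2p}/90$. Chebyshev's inequality gives $|\Psi-w^p|\le\bar w^p/2$, except with probability $4/90$. On this event, $\Psi\le\frac32\lambda^p$ if $w\le\lambda$, and $\Psi\ge2\lambda^p$ if $w\ge2\lambda$. The majority is wrong with probability at most $(16/90)^\iota\le e^{-\iota}$.
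\end{proof}

\subsection{Proof of Proposition~\ref{prop:audit}}

We work on the likely event that Lemma~\ref{lem:design} holds for both $W$ and $W_\ell$. Let $M$ and $\epsilon$ refer to the audit's design, and let $P$ be the context law.

\paragraph{A surrogate exists}
The map $\psi$ is fixed before the contexts in $\hat P$ are drawn. Whether each of $2n$ contexts lies in $E_v$ is determined by which of $4Kn$ points lie in the halfspace $\{z:\ip zv>\gamma\}$. By Sauer's lemma there are at most $(4Kn+1)^{s+1}$ patterns. The logarithm of this number is $\lesssim s\iota$, while $n\ge\iota^4s/\Delta$. By Lemma~\ref{lem:vc}, it is likely that for all $v$,
\begin{equation}\label{eq:vc}
P(E_v)\le2\hat P(E_v)+\Delta/2,\qquad\hat P(E_v)\le2P(E_v)+\Delta/2 .
\end{equation}
Let $Q_0$ be the law of $\psi(X,a)$ for $X\sim P$ and $a$ uniform on $[K]$. It satisfies (i) in Definition~\ref{def:sur} because $u$ is quadratic. It satisfies (ii) because $\psi$ is $\phi_s$ times a scalar in $[0,1]$. If $\hat P(E_v)\ge\Delta$, then $P(E_v)\ge\Delta/4$, and so $|v|_{Q_0}\ge\gamma(\Delta/(4K))^{1/\iota}\ge\gamma/2$. This is (iii). Hence a surrogate exists, and the chosen $Q$ is one.

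\paragraph{Mean and covariance of $Z$}
Condition on everything before Line~4 of the audit. Since $d_*\le s$, the residual in $Z$ equals $\ip{\phi_s}\xi+\eta$. Thus $\zeta=\E Z=W^{-1}M\xi$. It follows that $\xi-\zeta=(M^{-1}W-I)\zeta$, and so
\begin{equation}\label{eq:bias0}
\|\xi-\zeta\|_M\le\epsilon\|\zeta\|_M .
\end{equation}
Using (ii), $M\succeq c\gamma I$ and $\epsilon\lesssim\sqrt\gamma/\iota$, we get $|\xi-\zeta|_Q\lesssim\sqrt{\iota/\gamma}\,\epsilon\|\zeta\|_W\lesssim\iota^{-1/2}\|\zeta\|_W$. Therefore
\begin{equation}\label{eq:bias}
|\xi-\zeta|_Q\le\|\zeta\|_W/16 .
\end{equation}
Splitting according to whether $Y_\xi^2\le\iota$ and using \eqref{eq:tail} gives
\[
\E\big[(\ip{\phi_s}\xi+\eta)^2\phi_s\phi_s^\top\big]\preceq(\iota+2\sigma^2)M+\frac{s}{T^2}I\preceq C\iota M .
\]
Since $m\ge\iota^3R/\gamma$, the covariance of $Z$ satisfies
\begin{equation}\label{eq:cov}
\Gamma\preceq\frac{C\gamma}{\iota^2R}\,W^{-1}.
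\end{equation}

\paragraph{Both tests are reliable}
By \eqref{eq:Delta}, at least one of $s\le R\Delta$ and $s\le R^2\Delta^3$ holds. Either one implies $\sqrt s/R\le\Delta\le\gamma$. For the first test, \eqref{eq:cov} therefore gives
\[
\chi=\|W^{1/2}\Gamma W^{1/2}\|_F\lesssim\frac{\gamma\sqrt s}{\iota^2R}\le\frac{\gamma^2}{\iota^2}.
\]
For the second test, \eqref{eq:cov}, property (i) and $W\succeq c\gamma I$ give
\[
\|z\|_\Gamma^2\lesssim\frac{\gamma^2s}{\iota^2R\Delta}\ \text{ on the support of }Q,\qquad\|\Gamma\|\lesssim\frac1{\iota^2R}.
\]
If $s\le R\Delta$, Cauchy--Schwarz gives $\chi\le\sup_z\|z\|_\Gamma^2\lesssim\gamma^2/\iota^2$. If $s\le R^2\Delta^3$, apply (ii) to $z'$ with $v=\Gamma z$:
\[
\chi\le2\tau\sqrt\iota\,\sup_z\|\Gamma z\|\le2\tau\sqrt\iota\,\|\Gamma\|^{1/2}\sup_z\|z\|_\Gamma
\lesssim\frac{\gamma}{\iota^{3/2}}\sqrt{\frac s{R^2\Delta}}\le\frac{\gamma\Delta}{\iota^{3/2}}\le\frac{\gamma^2}{\iota^{3/2}} .
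\]
So Lemma~\ref{lem:test} applies to both tests. We assume that its likely conclusion holds for both.

\paragraph{Proof of (1)}
Let $d_*\le s_0$. On the likely event of Lemma~\ref{lem:learn},
\[
\|\xi\|_M^2\le\E_X\max_{a\in\A_\ell(X)}\ip{\phi(X,a)}\xi^2+C\gamma\|\xi\|^2\lesssim\iota^{-2}\gamma^2 .
\]
By \eqref{eq:bias0}, $\|\zeta\|_W\lesssim\|\xi\|_M$, so $\|\zeta\|_W\le\gamma$ and the first test passes. By \eqref{eq:bias} and Lemma~\ref{lem:learn}, $|\zeta|_Q\le\gamma/16+\gamma/16=\gamma/8$, so the second test passes.

\paragraph{Proof of (2)}
If both tests pass, then $\|\zeta\|_W<2\gamma$ and $|\zeta|_Q<\gamma/4$. By \eqref{eq:bias}, $|\xi|_Q<\gamma/2$. Property (iii) forces $\hat P(E_\xi)<\Delta$, and \eqref{eq:vc} gives $P(E_\xi)\le3\Delta$. For $x\notin E_\xi$ and $a\in\A_\ell(x)$,
\[
|\ip{\phi(x,a)}\xi|\le\gamma\sqrt{1+(\Delta/\gamma)u(\phi_s(x,a))}\le\gamma+\Delta\,u(\phi_s(x,a)).
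\]
By Lemma~\ref{lem:design} and \eqref{eq:tail},
\[
H_\ell\le\Delta\,\E_X\max_{a\in\A_\ell(X)}u(\phi_s(X,a))+\E_X[Y_\xi\mathbf 1_{E_\xi}]\lesssim\iota\Delta+\sqrt\iota\,\Delta+1/T .
\]
Hence $H_\ell\le\iota^2\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $G_\ell=\E_X[\max_ar^*(X,a)-\min_{a\in\A_\ell(X)}r^*(X,a)]$. This bounds the regret per round of any policy that stays in $\A_\ell$. It is nonincreasing in $\ell$, and $G_0\lesssim\sqrt\iota$.

\begin{lemma}\label{lem:elim}
For every level $\ell$ that has a learning job, $G_{\ell+1}\le4\gamma_\ell+2\sum_{k\le\ell}H_k$.
\end{lemma}

\begin{proof}
Fix $x$, and let $h_k$ be the integrand of $H_k$ at $x$. The predictions of $\hat\theta_k$ on $\A_k(x)$ err by at most $\gamma_k+h_k$. If the best action of $\A_k(x)$ is eliminated, its prediction is more than $2\gamma_k$ below that of a surviving action. Its true mean then exceeds that action's mean by at most $2h_k$. So the best active mean drops by at most $2h_k$ at level $k$. Moreover, every action of $\A_{\ell+1}(x)$ has mean within $2\gamma_\ell+2(\gamma_\ell+h_\ell)$ of the best mean in $\A_\ell(x)$. Add these bounds and average over $x$.
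\end{proof}

Let $s_*$ be the smallest element of $\mathcal S$ with $s_*\ge d_*$, and let $\Delta_*=\Delta(s_*)\le2\Delta(d_*)$. We may assume $\Delta_*\le1$, as otherwise the theorem is trivial. There are at most $\iota$ epochs, each with at most $\iota$ levels and $\iota^2$ jobs. With probability at least $1-\delta/2$, Lemma~\ref{lem:learn} and Proposition~\ref{prop:audit} hold for every job to which they apply. Then no audit rejects when $s_0=s_*$, so every epoch that is played has $s_0\le s_*$. It suffices to show that each such epoch has regret $\lesssim\iota^{10}T\Delta_*$.

Fix an epoch. Let $\ell_*$ be the first level with $\gamma_\ell<\Delta_*$ or $H_\ell>\iota^2\Delta_*$, and put $\gamma_*=\gamma_{\ell_*}$. Then $\gamma_*\ge\Delta_*/2$. For $\ell\le\ell_*$, Lemma~\ref{lem:elim} gives $G_\ell\lesssim\iota^3\gamma_\ell$. By monotonicity, $G_\ell\lesssim\iota^3(\gamma_\ell+\gamma_*)$ for every $\ell$.

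Say that a round is \emph{at level $\ell$} if it idles in $\A_\ell$ or plays a policy \textsc{Design}$(\cdot,\ell)$. Uniform exploration adds at most $\gamma_\ell G_0$ to its regret. So a round at level $\ell$ has regret
\begin{equation}\label{eq:round}
\lesssim\iota^3(\gamma_*+\gamma_\ell).
\end{equation}
We sum the two terms separately. A job of size $S$ lasts $\lesssim\iota^5S$ rounds, because $R\le T\Delta(s)$.

\paragraph{The sum of $\gamma_*$}
If $\gamma_*<\Delta_*$, this sum is at most $T\Delta_*$. Otherwise $H_{\ell_*}>\iota^2\Delta_*$. Lemma~\ref{lem:learn} then implies $s_0<s_*$, and Proposition~\ref{prop:audit} implies that \textsc{Audit}$(s_*,\ell_*)$ rejects. The epoch ends no later than that job, so all jobs that it runs have size at most $T\Delta_*/\gamma_*$. It therefore lasts $\lesssim\iota^7T\Delta_*/\gamma_*$ rounds, and the sum is $\lesssim\iota^7T\Delta_*$.

\paragraph{The sum of $\gamma_\ell$}
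The job \textsc{Learn}$(\ell)$ spends $\lesssim\iota^4T\Delta_0/\gamma_\ell$ rounds, all at level $\ell$, and contributes $\lesssim\iota^4T\Delta_0$. The tests of an audit spend $\lesssim\iota^5R/\gamma_\ell$ rounds at the audited level $\ell$, and contribute $\lesssim\iota^5R\le\iota^5T\Delta_0$.

An audit of size $S\le T$ also spends $\lesssim\iota^4S$ idle rounds at the most recently built level $\ell'$. Either \textsc{Learn}$(\ell')$ is scheduled later and has size at least $S$, or it is not a job and $\gamma_{\ell'}<\Delta_0$. In both cases $\gamma_{\ell'}\le T\Delta_0/S$, so these rounds contribute $\lesssim\iota^4T\Delta_0$.

The rounds after the last job have $\gamma_\ell<\Delta_0$ and contribute at most $T\Delta_0$. Over at most $\iota^2$ jobs, the total is $\lesssim\iota^7T\Delta_0\le\iota^7T\Delta_*$.

By \eqref{eq:round}, the epoch has regret $\lesssim\iota^{10}T\Delta_*$, as required. \qed

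\section{Proofs of Results in Section~\ref{sec:rates}}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Since $R\ge\sqrt{d_1T}$, we have $T\Delta(d_1)\le3R$. Since $R\le\sqrt{d_2T}$, the quantity $T\Delta(d_2)$ has the stated order. Theorem~\ref{thm:upper} gives the upper bound. Theorem~\ref{thm:lower} with $s=d_2$ gives the lower bound; its entry $1$ is irrelevant because $d_2\le T\le R^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Attainability is monotone in $\alpha$, and $1/2<\alpha(\beta)\le2/3$. So it suffices to consider $\alpha\in[1/2,2/3]$. Put $R=T^\alpha$ and $s=T^x$. Then $T\min\{s/R,(s/R^2)^{1/3}\}=T^{f(x)}$, where
\[
f(x)=\min\{1+x-\alpha,\ 1+(x-2\alpha)/3\}.
\]
By Theorem~\ref{thm:upper}, the guarantee is attainable if
\begin{equation}\label{eq:exp}
f(x)\le\max\{\alpha+\beta x,\ (1+x)/2\}\quad\text{for all }x\ge0 .
\end{equation}
Conversely, the guarantee gives regret $\tO(R)$ when $d_*=1$. Also $f\le1$ on $[0,1]$. So Theorem~\ref{thm:lower}, with $K=T$ and $d=s=\lceil T^x\rceil$, rules it out if \eqref{eq:exp} fails at some $x\in(0,1]$.

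The function $f$ has slope $1$ up to $\alpha/2$ and slope $1/3$ afterwards, and $\alpha/2\le3-4\alpha\le1$. We have $f(x)\le(1+x)/2$ for $x\ge3-4\alpha$, and $f(x)>(1+x)/2$ on $[\alpha/2,3-4\alpha)$. On $[0,3-4\alpha]$, the function $f(x)-\beta x$ is maximized at $x_0=3-4\alpha$ if $\beta\le1/3$, and at $x_0=\alpha/2$ if $\beta\ge1/3$. In both cases $f(x_0)-\beta x_0\le\alpha$ is equivalent to $\alpha\ge\alpha(\beta)$. Thus \eqref{eq:exp} holds if $\alpha\ge\alpha(\beta)$. If $\alpha<\alpha(\beta)$, the interval $[\alpha/2,3-4\alpha)$ is nonempty, and \eqref{eq:exp} fails at its points near $x_0$.

For the last claim we may assume $d_*\le T$, so that $\sqrt{d_*T}\le d_*^{1-\alpha}T^\alpha$. Take $\beta=1-\alpha$. For $\alpha\le2/3$ the condition becomes $\alpha(4-\alpha)\ge2$, that is, $\alpha\ge2-\sqrt2$. For $\alpha>2/3$ it always holds.
\end{proof}

\section{Supporting Lemmas}

\begin{lemma}[Matrix Chernoff; Theorem 1.1 of \cite{Tro12}]\label{lem:chernoff}
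Let $w_1,\dots,w_n\in\R^s$ be i.i.d.\ with $\E w_iw_i^\top=I$ and $\|w_i\|^2\le B$. For $\epsilon\in(0,1)$, we have $\|\frac1n\sum_iw_iw_i^\top-I\|\le\epsilon$ with probability at least $1-2s\,e^{-n\epsilon^2/(3B)}$.
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_n$ be adapted $s\times s$ matrices with $0\preceq X_t\preceq I$, and let $q_1,\dots,q_n\in[0,1]$ be adapted scalars. With probability at least $1-(s+1)e^{-\iota}$,
\[
\sum_tX_t\preceq2\sum_t\E_{t-1}X_t+\iota I,\qquad\sum_t\E_{t-1}q_t\le2\sum_tq_t+2\iota .
\]
\end{lemma}

\begin{proof}
This is the usual exponential supermartingale argument. For fixed symmetric $A$ and random symmetric $X$, Lieb's theorem gives $\E\tr e^{A+X}\le\tr\exp(A+\log\E e^X)$ \cite[Corollary 3.3]{Tro12}. Since $e^{X_t}\preceq I+2X_t$ and the logarithm is operator monotone, $\log\E_{t-1}e^{X_t}\preceq2\E_{t-1}X_t$. By induction, $\E\tr\exp(\sum_tX_t-2\sum_t\E_{t-1}X_t)\le s$. Similarly, $e^{-q}\le1-q/2$ on $[0,1]$ gives $\E\exp(\frac12\sum_t\E_{t-1}q_t-\sum_tq_t)\le1$. Apply Markov's inequality to both.
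\end{proof}

\begin{lemma}[Relative deviations; Theorem 5.1 of \cite{BBL05}]\label{lem:vc}
Let $\hat P$ be the empirical law of $n$ i.i.d.\ draws from $P$. Suppose that a class of sets induces at most $\Pi$ patterns on any $2n$ points, and put $\epsilon^2=4(\log(4\Pi)+\iota)/n$. With probability at least $1-2e^{-\iota}$, every set $E$ in the class satisfies
\[
P(E)-\hat P(E)\le\epsilon\sqrt{P(E)},\qquad\hat P(E)-P(E)\le\epsilon\sqrt{\hat P(E)} .
\]
In particular, $P(E)\le2\hat P(E)+\epsilon^2$ and $\hat P(E)\le2P(E)+\epsilon^2$.
\end{lemma}

\end{document}
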